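\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Approximation Schemes for\\ Multiclass MinMax Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
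\maketitle

\begin{abstract}
We give deterministic polynomial time approximation schemes for multiclass minmax rank aggregation under the Kendall $\tau$ distance and the Spearman footrule. The best previous factor was $2$, even with one ranking per class. The schemes follow from a stronger result. Given $N$ rankings of $n$ elements, one can compute in time $N^{\poly(1/\eps)}n^{O(1)}$ a list of $N^{\poly(1/\eps)}$ permutations such that every permutation is dominated, up to a factor $1+\eps$ in all $N$ distances at once, by a member of the list. We also show that the exponent of $N$ has to grow at least linearly in $1/\eps$: unconditionally for the size of the list, and under the Exponential Time Hypothesis for the running time.
\end{abstract}

\section{Introduction}
Rank aggregation replaces a collection of rankings, such as ballots, search results or gene orders, by one representative ranking. The approximability of the classical version, in which the sum of the distances to the inputs is minimized, is well understood. Under the Spearman footrule it reduces to bipartite matching~\cite{dwork}. Under the Kendall $\tau$ distance it is NP-hard, already for three rankings~\cite{madarasi,peters}, and it has a polynomial time approximation scheme (PTAS)~\cite{kms}. Much less is known when the aggregate has to be close to every voter, or to every group of voters.

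Li and Milenkovic~\cite{lm} formulated this requirement as follows. The input consists of $C$ classes of rankings $\Sigma^1,\ldots,\Sigma^C$ with weights $\lambda_k>0$, and the task is to solve
\begin{align*}
\textbf{MinMax:}\quad \min_{\pi}\max_k\ \lambda_k\, d(\pi,\Sigma^k).
\end{align*}
Here $d(\pi,\Sigma^k)$ is either the average or the smallest distance from $\pi$ to a member of $\Sigma^k$. They obtained $2$-approximations for both choices and both distances. They also observed that their convex relaxations have integrality gap $2$, so better rounding alone cannot lower the factor.

We know of no smaller constant in later work, even for equal weights and singleton classes. That case is called maximum rank aggregation, or the center problem~\cite{bachmaier}, and under the Kendall $\tau$ distance it is NP-hard for three rankings~\cite{madarasi}. Alvin and Chakraborty~\cite{ac} posed beating the factor $2$, ideally by a PTAS, as a major challenge, and gave a $(1+\eps)$-approximation for inputs drawn from a Mallows model. For other metrics the answer varies. The Hamming center of strings has a PTAS~\cite{lmw}, whereas the Ulam center of four permutations has none unless $\mathrm{P}=\mathrm{NP}$~\cite{ulam}.

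Our main result (Theorem~\ref{thm:main}) is an algorithm that computes an $\eps$-Pareto set for the distances to all $N$ input rankings. The general construction of such sets~\cite{py} is exponential in the number of objectives, while ours is polynomial in $N$. Scanning the set gives a PTAS for all four \textbf{MinMax} problems, with no restriction on the number of classes, their sizes or their weights (Corollary~\ref{cor:ptas}). In particular, it answers the question of~\cite{ac} for worst-case inputs. The inputs may contain ties, and the aggregate is always a permutation.

The proof first confines each element to a constant number of candidate positions, and then searches the resulting grid. It uses several known ideas. Guessing a few inputs to confine the solution comes from the Closest String scheme of Li, Ma and Wang~\cite{lmw}. Linearizing a dense quadratic objective by enumeration or by low rank approximation goes back to~\cite{afk,fk}, and shifted dissections to~\cite{hm,arora}. Describing an unknown object by a short sequence of multiplicative updates is familiar from~\cite{ttv,hr}. The work specific to rankings lies in the confinement (Lemma~\ref{lem:local}), since moving one element displaces others, and in handling all displacement scales and all $N$ objectives together.

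\section{Mathematical Preliminaries}
Let $\bS_n$ be the set of permutations of $[n]=\{1,\ldots,n\}$, and let $e$ be the identity. We view $\sigma\in\bS_n$ as the vector of positions $(\sigma(x))_{x\in[n]}$, and say that $x$ precedes $y$ if $\sigma(x)<\sigma(y)$. The Kendall distance $d_\tau(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently, and the footrule is $d_S(\pi,\sigma)=\|\pi-\sigma\|_1$. On permutations, $d_S\leq 2d_\tau$~\cite{dg}.

A partial ranking allows ties. Tied elements receive the average of the positions they occupy, which is a multiple of $1/2$. The footrule $d_{prS}$ is again the $\ell_1$ distance between position vectors. The Kemeny distance $d_K(\pi,\sigma)$ equals
\[
\tfrac12\sum_{x<y}\big|\sgn(\pi(x)-\pi(y))-\sgn(\sigma(x)-\sigma(y))\big|.
\]
Both satisfy the triangle inequality, and on permutations they reduce to $d_S$ and $d_\tau$.

\begin{definition}[\cite{lm}]
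For $\star\in\{\tau,S,K,prS\}$, the $med$-$\star$ and $min$-$\star$ problems are the \textbf{MinMax} problems over $\pi\in\bS_n$ in which $d(\pi,\Sigma)$ equals
\[
\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}d_\star(\pi,\sigma)
\quad\text{and}\quad
\min_{\sigma\in\Sigma}d_\star(\pi,\sigma),
\]
respectively.
\end{definition}

Let $\sigma_1,\ldots,\sigma_N$ list the rankings of all classes. We assume $N\geq2$, repeating a ranking if necessary, and write $L=\lceil\log_2N\rceil$ and $d=d_\star$.

\begin{definition}[\cite{py}]
A set $\cL\subseteq\bS_n$ is an \emph{$\eps$-Pareto set} if for every $\pi\in\bS_n$ there is a $\pi'\in\cL$ with
\[
d(\pi',\sigma_i)\leq(1+\eps)\,d(\pi,\sigma_i)\quad\text{for all } i\in[N].
\]
\end{definition}

For $z\in\bR^n$, let $\sort(z)$ be the permutation that orders the elements by increasing $z(x)$, with ties resolved in favor of the smaller $x$. Put
\[
\varphi_k(z)=\sum_{x\in[n]}\big(\one\{z(x)\leq k\}-\one\{x\leq k\}\big).
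\]
For $\pi\in\bS_n$, the norm $\|z-\pi\|_1$ is the integral over $k\in\bR$ of the size of the symmetric difference of $\{x:z(x)\leq k\}$ and $\{x:\pi(x)\leq k\}$. This size is at least $|\varphi_k(z)|$. Equality holds for $\pi=\sort(z)$, because the two sets are then nested. Hence $\sort(z)$ is an $\ell_1$-nearest permutation to $z$, a fact also used in~\cite{lm}, and for $z\in\bZ^n$,
\begin{align}\label{eq:sort}
\|z-\sort(z)\|_1=\min_{\pi\in\bS_n}\|z-\pi\|_1=\sum_{k\in\bZ}|\varphi_k(z)|.
\end{align}

We need three standard tools. The first is the method of multiplicative weights. Consider finitely many coordinates $j$, each with a weight $w_j\geq0$ and an alphabet of at most $q$ symbols, $q\geq2$. Let the \emph{rate} $\zeta\leq1/2$ be the reciprocal of an integer. Each coordinate starts with the uniform distribution $p_j^1$. In round $t$ it receives a loss function $g_j^t$ with values in $[-w_j,w_j]$, rounds the values down to multiples of $\zeta w_j$ to obtain $\bar g_j^t$, and performs the \emph{update}
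\[
p_j^{t+1}(a)\propto p_j^t(a)\big(1-\zeta\,\bar g_j^t(a)/w_j\big).
\]
Coordinates of weight zero are not updated. The rounding serves only to keep bit lengths small.

\begin{lemma}\label{lem:mw}
Let $T=\lceil\zeta^{-2}\log_2q\rceil$. For any sequence of losses, any set $J$ of coordinates and any symbols $(z_j)_{j\in J}$, some round $t\leq T$ satisfies
\[
\sum_{j\in J}\big(\langle p_j^t,g_j^t\rangle-g_j^t(z_j)\big)\leq3\zeta\sum_{j\in J}w_j .
\]
\end{lemma}
\begin{proof}
For losses in $[-1,1]$, the regret of this update against any fixed symbol over $T$ rounds is at most $\zeta T+\zeta^{-1}\ln q\leq2\zeta T$~\cite[Theorem 2.1]{ahk}. Scale by $w_j$, add $\zeta w_jT$ for the rounding, sum over $j\in J$, and average over $t$.
\end{proof}

The second tool is rounding by pessimistic estimators~\cite{raghavan}.

\begin{lemma}\label{lem:round}
Let $Y_1,\ldots,Y_N$ be functions of finitely supported random variables $\xi_1,\ldots,\xi_m$. Suppose that, for all $i,j$ and all values of $\xi_1,\ldots,\xi_{j-1}$, the quantity $\bE[Y_i\mid\xi_1,\ldots,\xi_j]$ stays in an interval of length $w_j$ as $\xi_j$ varies. Then some outcome satisfies
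\[
Y_i\leq\bE Y_i+\Big(L\sum_jw_j^2\Big)^{1/2}\quad\text{for all }i\in[N].
\]
It can be found in time polynomial in $N$, $m$, the support sizes and the cost of evaluating the conditional expectations.
\end{lemma}
\begin{proof}
We may assume $\Lambda=\sum_jw_j^2>0$. Put $\rho=\sqrt{8\ln N/\Lambda}$ and
\[
\Phi_j=\sum_i\exp\big(\rho(\bE[Y_i\mid\xi_1,\ldots,\xi_j]-\bE Y_i)\big).
\]
Fix $\xi_1,\xi_2,\ldots$ in turn so as to minimize $\Phi_j$. We have $\Phi_0=N$, and Hoeffding's lemma gives $\Phi_j\leq\Phi_{j-1}\exp(\rho^2w_j^2/8)$. At the end,
\[
Y_i-\bE Y_i\leq\rho^{-1}\ln N+\rho\Lambda/8\leq\sqrt{\Lambda L/2}.
\]
The spare factor $\sqrt2$ allows $\rho$ and $\Phi_j$ to be computed with inverse polynomial relative error.
\end{proof}

The third tool is a low rank approximation in the spirit of~\cite{fk}.

\begin{lemma}\label{lem:net}
Given a rational matrix $B\in[-1,1]^{k\times l}$ and $\beta\in(0,1)$, one can compute a \emph{net} of $2^{\poly(1/\beta)}$ vectors such that, for every $m\in[0,1]^l$, some member is within $\ell_1$ distance $2\beta kl$ of $Bm$. The time is $2^{\poly(1/\beta)}$ times a polynomial in the size of $B$.
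\end{lemma}
\begin{proof}
Maintain a subspace $V\subseteq\bR^k$, initially $\{0\}$, and let $a_1,\ldots,a_l$ be the components of the columns of $B$ orthogonal to $V$. While some $i$ has $\sum_j|\langle a_i,a_j\rangle|>\beta^2kl$, add $a_i$ to $V$. Since $\|a_i\|_2^2\leq k$, the Cauchy--Schwarz inequality shows that this lowers $\sum_j\|a_j\|_2^2$ by
\[
\sum_j\langle a_i,a_j\rangle^2/\|a_i\|_2^2>\beta^4kl .
\]
The sum is initially at most $kl$, so the process stops with $\dim V\leq\beta^{-4}$. At that point $\|\sum_jm_ja_j\|_2^2\leq\beta^2kl^2$. Thus $Bm$ is within Euclidean distance $\beta l\sqrt k$ of its projection on $V$, whose norm is at most $l\sqrt k$. A rational grid along the orthogonal basis just constructed approximates this ball of $V$ to within $\beta l\sqrt k$ with $2^{\poly(1/\beta)}$ points. Finally, $\|\cdot\|_1\leq\sqrt k\,\|\cdot\|_2$.
\end{proof}

\section{Approximate \textbf{MinMax} Aggregation}
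Our algorithm does not use the classes or their weights. It computes an $\eps$-Pareto set, from which the aggregate is selected afterwards. Fix $\eps\in(0,1]$, let $\gamma$ be the largest integer power of $2$ not exceeding $\eps/1304$, and put $\eta=\gamma^6$ and $q=2/\eta+3$.

\subsection{Permutations}
Let the inputs be permutations and let $d\in\{d_\tau,d_S\}$. We describe aggregates by vectors $z\in\bZ^n$, whose cost with respect to $\sigma_i$ is
\[
F_i(z)=\begin{cases}
d_\tau(\sort(z),\sigma_i), & d=d_\tau,\\
\|z-\sigma_i\|_1+\|z-\sort(z)\|_1, & d=d_S.
\end{cases}
\]
In both cases $d(\sort(z),\sigma_i)\leq F_i(z)$. For the footrule, $F_i$ is $2$-Lipschitz in the $\ell_1$ norm by~\eqref{eq:sort}.

Given integer \emph{radii} $r(x)\geq0$, put $M=\sum_xr(x)$. Let $A_x$ consist of $x-r(x)$, $x+r(x)$ and all points $x+k\lceil\eta r(x)\rceil$, $k\in\bZ$, between them. Then $x\in A_x$ and $|A_x|\leq q$. Rounding an integer of $[x-r(x),x+r(x)]$ to $A_x$ in the direction of $x$ moves it by at most $\eta r(x)$. We call $\cA=\prod_xA_x$ the \emph{grid}. A set $\cZ\subseteq\cA$ is a \emph{cover} if for every $z\in\cA$ there is a $z'\in\cZ$ with
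\begin{align}\label{eq:cover}
F_i(z')\leq F_i(z)+62\eta M\quad\text{for all }i\in[N].
\end{align}

The radii are read off from a small set $I\subseteq[N]$ of inputs. Measure the disagreement of $\sigma_i$ with $e$ at $x$ by
\[
b_i(x)=\begin{cases}
|\{y:(x-y)(\sigma_i(x)-\sigma_i(y))<0\}|, & d=d_\tau,\\
|\sigma_i(x)-x|, & d=d_S,
\end{cases}
\]
so that $\sum_xb_i(x)\leq2d(e,\sigma_i)$. For $x\in[n]$ and $k\in\bZ$, define
\begin{align*}
r_0(x)&=\gamma^{-1}\max_{i\in I}b_i(x)\qquad(r_0=0\text{ if }I=\emptyset),\\
\nu(k)&=|\{x\in[n]:|x-k|<2r_0(x)/\gamma\}|.
\end{align*}
Let $r_1(x)$ be the largest integer $D\geq0$ such that $\nu(k)\geq\gamma D$ for all integers $k$ with $|k-x|\leq D$, and set
\begin{align}\label{eq:radii}
r(x)=\max\{r_0(x),r_1(x)\}.
\end{align}
An element may thus move if a ranking in $I$ disturbs it, or if many elements around it may move. Note that $r(x)\leq n/\gamma$.

\begin{center}\small
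\begin{tabular}{l}
\hline
\textbf{mm-List} $(\sigma_1,\ldots,\sigma_N,\eps)$\\
1: \textbf{For} each $i_0\in[N]$ and each $I\subseteq[N]$ with $|I|\leq1/\gamma$:\\
2: \quad Rename the elements so that $\sort(\sigma_{i_0})=e$.\\
3: \quad Compute the radii~\eqref{eq:radii} and the grid $\cA$.\\
4: \quad Compute a cover $\cZ$ by mmKT-Cover or mmSP-Cover.\\
5: \quad Output $\sort(z)$, in the original names, for all $z\in\cZ$.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
The algorithm mm-List is deterministic, runs in time $N^{\poly(1/\eps)}n^{O(1)}$, and outputs an $\eps$-Pareto set of size $N^{\poly(1/\eps)}$.
\end{theorem}

\begin{corollary}\label{cor:ptas}
For $\star\in\{\tau,S\}$, the $med$-$\star$ and $min$-$\star$ problems have a deterministic $(1+\eps)$-approximation algorithm whose running time is $N^{\poly(1/\eps)}$ times a fixed polynomial in the input size.
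\end{corollary}
\begin{proof}
Each objective has the form $\Psi(d(\pi,\sigma_1),\ldots,d(\pi,\sigma_N))$, where $\Psi$ is nondecreasing in every argument and $\Psi(cu)\leq c\Psi(u)$ for $c\geq1$. The best member of an $\eps$-Pareto set is therefore within a factor $1+\eps$ of the optimum.
\end{proof}

The routines of line 4 are given in Cases I and II below. The remaining ingredient of Theorem~\ref{thm:main} is the following lemma, which states that one of the grids is both small and good.

\begin{lemma}\label{lem:local}
Let $\pi\in\bS_n$, let $\sigma_{i_0}$ be an input nearest to $\pi$, and rename the elements as in line 2. Put $R=d(\pi,\sigma_{i_0})$, and call $i$ \emph{near} if $d(\pi,\sigma_i)\leq R/\gamma$. There is a set $I$ with $|I|\leq1/\gamma$ for which $M\leq20R/\gamma^5$ and some $z\in\cA$ satisfies
\[
F_i(z)\leq d(\pi,\sigma_i)+24\gamma R+2\eta M\quad\text{for all near } i.
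\]
\end{lemma}
\begin{proof}
As $e$ is a nearest permutation to $\sigma_{i_0}$, we have $d(e,\pi)\leq2R$. Put $\delta(x)=|\pi(x)-x|$ and $\Delta=\sum_x\delta(x)\leq4R$.

\emph{Choice of $I$.} Let $U_I=\{x:\delta(x)>r_0(x)\}$, with $r_0$ computed from $I$. Start with $I=\emptyset$. As long as some near $i$ satisfies
\[
\sum_{x\in U_I\setminus U_{I\cup\{i\}}}\delta(x)>\gamma\Delta,
\]
add it to $I$. The sets $U_I$ decrease, so there are at most $1/\gamma$ additions. Consider the final $I$ and any near $i$. The displayed sum is now at most $\gamma\Delta$, and $b_i(x)\leq\gamma\delta(x)$ on $U_{I\cup\{i\}}$. Hence the set $U=\{x:\delta(x)>r(x)\}\subseteq U_I$ satisfies
\begin{align}\label{eq:residual}
\sum_{x\in U}\min\{\delta(x),b_i(x)\}\leq2\gamma\Delta .
\end{align}

\emph{Size of the grid.} A near $i$ has $\sum_xb_i(x)\leq2(2R+R/\gamma)\leq4R/\gamma$, so $\sum_xr_0(x)\leq4R/\gamma^3$. Moreover, $r_1(x)\leq\nu(x)/\gamma$ and $\sum_k\nu(k)\leq4\gamma^{-1}\sum_xr_0(x)$. Therefore
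\[
M\leq(1+4\gamma^{-2})\sum_xr_0(x)\leq20R/\gamma^5 .
\]

\emph{The footrule.} Let $z^\circ(x)=x$ for $x\in U$ and $z^\circ(x)=\pi(x)$ otherwise. By~\eqref{eq:sort}, $F_i(z^\circ)\leq\|z^\circ-\sigma_i\|_1+\|z^\circ-\pi\|_1$. An element outside $U$ contributes $|\pi(x)-\sigma_i(x)|$ to the right side. An element of $U$ contributes
\[
b_i(x)+\delta(x)\leq|\pi(x)-\sigma_i(x)|+2\min\{\delta(x),b_i(x)\}.
\]
By~\eqref{eq:residual}, $F_i(z^\circ)\leq d(\pi,\sigma_i)+4\gamma\Delta$ for near $i$. Rounding $z^\circ$ to the grid adds at most $2\eta M$.

\emph{The Kendall distance.} We first show that, for every $y$ and every integer $D>r(y)$,
\begin{align}\label{eq:cross}
|\{x<y:\ x+r(x)>y+r(y)\}|\leq2\gamma D .
\end{align}
If a positive integer meets the condition defining $r_1(x)$, then its predecessor meets the condition defining $r_1(x\pm1)$. So $r_1$ is $1$-Lipschitz. An element $x$ counted in~\eqref{eq:cross} thus has $r(x)>r(y)+|x-y|\geq r_1(x)$, which forces $r_0(x)=r(x)>|x-y|$. Those with $r_0(x)<\gamma D$ lie in $(y-\gamma D,y)$, so there are at most $\gamma D$ of them. Each of the others is counted by $\nu(k)$ whenever $|k-y|\leq D$, because
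\[
|x-k|<r_0(x)+D\leq2r_0(x)/\gamma .
\]
Since $r_1(y)<D$, there are fewer than $\gamma D$ of these. This proves~\eqref{eq:cross}. The same argument bounds the number of $x>y$ with $x-r(x)<y-r(y)$ by $2\gamma D$.

Let $z(x)$ be the point of $A_x$ closest to $\pi(x)$ in the closed interval between $x$ and $\pi(x)$. For $x\notin U$ we have $|z(x)-\pi(x)|\leq\eta r(x)$. For $x\in U$ we have $z(x)=x\pm r(x)$ and $|z(x)-\pi(x)|\leq\delta(x)$.

Fix a near $i$. Call $(x,y)$ \emph{harmful} if $x$ precedes $y$ in both $\pi$ and $\sigma_i$, but not in $\sort(z)$. Then $F_i(z)-d(\pi,\sigma_i)$ is at most the number of harmful pairs. Such a pair has $z(y)\leq z(x)$, so
\[
0<\pi(y)-\pi(x)\leq\big(z(x)-\pi(x)\big)+\big(\pi(y)-z(y)\big).
\]
Charge the pair to the element with the larger bracket, breaking ties arbitrarily. That bracket is positive, so the sign of $z(u)-\pi(u)$ determines in which of the two roles an element $u$ can be charged. Since $\pi$ is injective, $u$ is charged at most $2|z(u)-\pi(u)|$ times. The elements outside $U$ therefore receive at most $2\eta M$ charges in total.

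Now let $y\in U$ be charged as a second element, so that $z(y)=y+r(y)$. A partner $x>y$ is counted by $b_i(y)$, so there are at most $\min\{2\delta(y),b_i(y)\}$ such partners. A partner $x<y$ has $z(x)>z(y)$ by the tie-breaking rule, and hence $x+r(x)>y+r(y)$. By~\eqref{eq:cross} with $D=\delta(y)$, there are at most $2\gamma\delta(y)$ such partners. Elements of $U$ charged as first elements are symmetric. By~\eqref{eq:residual}, the number of harmful pairs is at most $2\eta M+6\gamma\Delta\leq2\eta M+24\gamma R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $N^{O(1/\gamma)}$ iterations, each with $M\leq n^2/\gamma$. The bounds on time and size thus follow from Theorems~\ref{thm:kt} and~\ref{thm:sp} below.

Given $\pi$, take $i_0$, $I$ and $z$ from Lemma~\ref{lem:local}, take $z'$ from~\eqref{eq:cover}, and put $\pi'=\sort(z')$. For near $i$,
\[
d(\pi',\sigma_i)-d(\pi,\sigma_i)\leq24\gamma R+64\eta M\leq1304\gamma R\leq\eps R,
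\]
and $R\leq d(\pi,\sigma_i)$. The index $i_0$ is near, so $d(\pi',\sigma_{i_0})\leq2R$ and $d(\pi',\pi)\leq3R$. If $i$ is not near, it follows that
\[
d(\pi',\sigma_i)\leq d(\pi,\sigma_i)+3R\leq(1+3\gamma)\,d(\pi,\sigma_i).\qedhere
\]
\end{proof}

It remains to construct covers. We assume $M>0$, since otherwise the grid is a single point.

\textbf{Case I: $d=d_\tau$.} Here
\[
F_i(z)=\sum_{x<y}c^i_{xy}(z(x),z(y)),
\]
where $c^i_{xy}(a,a')\in[0,1]$ depends on $(a,a')$ only through whether $a\leq a'$. We also write $c^i_{yx}(a',a)=c^i_{xy}(a,a')$. We will reduce this quadratic problem to a problem on a shallow forest, which the next lemma solves.

\begin{lemma}\label{lem:forest}
Consider a rooted forest in which every root-to-leaf path has at most $h$ nodes. A labeling $\alpha$ gives each node $v$ a symbol $\alpha_v$ from an alphabet of size at most $Q$, where $Q\geq2$. For $i\in[N]$, let $H_i(\alpha)=\sum_vf_{i,v}(\alpha)$, where $f_{i,v}\in[0,\omega_v]$ is given by a table and depends only on the symbols of $v$ and its ancestors. Put $\Omega=\sum_v\omega_v$.

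One can compute $N^{\poly(h,\log Q,1/\eta)}$ labelings such that, for every $\alpha$, one of them, $\alpha'$, satisfies $H_i(\alpha')\leq H_i(\alpha)+\eta\Omega$ for all $i$. The time is $N^{\poly(h,\log Q,1/\eta)}$ times a fixed polynomial in the input size.
\end{lemma}
\begin{proof}
Let $\Omega_v$ be the sum of $\omega_u$ over the subtree of $v$, so that $\sum_v\Omega_v\leq h\Omega$. Call $v$ heavy if $\Omega_v>\eta^2\Omega/(4hL)$. There are at most $4h^2L/\eta^2$ heavy nodes. Enumerate their symbols, and in each branch reduce their alphabets to the chosen symbol. We analyze the branch that agrees with $\alpha$.

A \emph{policy} $p$ specifies a distribution $p_{v,\psi}$ on the alphabet of $v$ for each node $v$ and each labeling $\psi$ of the proper ancestors of $v$. It generates a random labeling from the roots down, with expected cost $H_i(p)$. Let $g^i_{v,\psi}(a)\in[0,\Omega_v]$ be the expected sum of $f_{i,u}$ over the subtree of $v$, when the ancestors carry $\psi$, the node $v$ carries $a$, and the descendants follow $p$. These values can be computed from the leaves up.

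Let $\psi_v$ be the restriction of $\alpha$ to the proper ancestors of $v$, and put $V_v=\langle p_{v,\psi_v},g^i_{v,\psi_v}\rangle$. Then $g^i_{v,\psi_v}(\alpha_v)$ equals $f_{i,v}(\alpha)$ plus the sum of $V_u$ over the children $u$ of $v$. Also, $H_i(p)$ is the sum of $V_v$ over the roots. Telescoping, as in the performance difference lemma of~\cite{kl}, gives
\begin{align}\label{eq:telescope}
H_i(p)-H_i(\alpha)=\sum_v\big(V_v-g^i_{v,\psi_v}(\alpha_v)\big).
\end{align}

Use multiplicative weights on the coordinates $(v,\psi)$, with weights $\Omega_v$, rate $\zeta=\eta/(6h)$ and $T=\lceil\zeta^{-2}\log_2Q\rceil$. A word $(i_1,\ldots,i_{t-1})$ over $[N]$ determines a policy $p^t$: in round $s$, use the losses $g^{i_s}$ of the current policy. Enumerate all words of length less than $T$. Consider the run in which each $i_s$ maximizes $H_i(p^s)-H_i(\alpha)$. By~\eqref{eq:telescope} and Lemma~\ref{lem:mw}, applied to the coordinates $(v,\psi_v)$, one of the enumerated policies satisfies
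\[
H_i(p)\leq H_i(\alpha)+3\zeta h\Omega=H_i(\alpha)+\eta\Omega/2\quad\text{for all }i.
\]

Round every enumerated policy by Lemma~\ref{lem:round}, fixing parents before children. Fixing $v$ changes the conditional expectation of $H_i$ by $g^i_{v,\psi}(a)-\langle p_{v,\psi},g^i_{v,\psi}\rangle$. This lies in an interval of length $\Omega_v$, and it vanishes if $v$ is heavy. The squared lengths sum to at most $\eta^2\Omega^2/(4L)$, so rounding adds at most $\eta\Omega/2$.
\end{proof}

The routine \textbf{mmKT-Cover} has four steps. Call two distinct elements \emph{close} if $|x-y|\leq r(x)+r(y)$. The terms of all other pairs are constant on $\cA$. Charging each close pair to an element of larger radius shows that there are at most $4M$ close pairs. Let $w_x$ be the number of close pairs containing $x$, so that $\sum_xw_x\leq8M$.

\textbf{Step 1 (Cells):} Write $\eta=2^{-\kappa}$ and put $h=\kappa/\eta$. An element with $r(x)\geq1$ has \emph{level} $j(x)=\lceil\log_2r(x)\rceil$. Let $j^*$ be the largest level. Take integer offsets $0\leq o<2^{j^*+\kappa}$ and $0\leq o'<h$. For $0\leq j\leq j^*$, the \emph{cells} of level $j$ are the intervals
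\[
[\,o+k2^{j+\kappa},\ o+(k+1)2^{j+\kappa}),\qquad k\in\bZ,
\]
that meet $[n]$. A cell of level $j$ is a root if $j=j^*$ or $j\equiv o'\pmod h$. Otherwise its parent is the cell of level $j+1$ containing it. Root-to-leaf paths in this forest have at most $h$ nodes. Let $v(x)$ be the cell of level $j(x)$ containing $x$.

Name the elements of each close pair so that $r(x)\geq r(y)$. To \emph{freeze} the pair is to replace $z(y)$ by the constant $y$ in its term. We freeze the pair if
\begin{itemize}
\item[(a)] $r(y)=0$; or otherwise if
\item[(b)] $j(y)<j(x)-\kappa$; or otherwise if
\item[(c)] $v(x)$ is neither $v(y)$ nor an ancestor of $v(y)$.
\end{itemize}
Try all offsets, and keep those that minimize the number of pairs of type (c). Let $E$ be the set of close pairs that are not frozen. After freezing, $F_i$ becomes
\[
G_i(z)=\mathrm{const}_i+\sum_xu_x^i(z(x))+\sum_{\{x,y\}\in E}c^i_{xy}(z(x),z(y)),
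\]
where $u^i_x$ collects the frozen terms whose remaining variable is $z(x)$. For a product distribution $p=(p_x)$ on the grid, let $G_i(p)$ be the expectation of $G_i$.

\textbf{Step 2 (Heavy elements):} Call $x$ heavy if $w_x>\eta^2M/L$. Enumerate the values of the at most $8L/\eta^2$ heavy elements. In each branch, reduce their sets $A_x$ to the chosen value.

\textbf{Step 3 (Nets):} For a cell $v$, let $X_v=\{x:v(x)=v\}$. Define a matrix $B_v^i$ with a row $(x,a)$ for each $x\in X_v$ and $a\in A_x$, and a column $(y,a')$ for each $E$-neighbor $y$ of an element of $X_v$ and each $a'\in A_y$. The entry is $c^i_{xy}(a,a')$ if $\{x,y\}\in E$, and $0$ otherwise. Compute a net for $B_v^i$ by Lemma~\ref{lem:net} with $\beta=\eta^2/(20q^2)$. The net of an empty matrix is $\{0\}$.

\textbf{Step 4 (Search and rounding):} Put $T=\lceil\eta^{-2}\log_2q\rceil$ and enumerate the words $(i_1,\ldots,i_{t-1})$ over $[N]$ with $t\leq T$. For a fixed word, a symbol $\alpha_v$ of the cell $v$ is a choice, for each $s<t$, of one vector from the net of $B_v^{i_s}$. There are at most $Q=2^{\poly(1/\eta)}$ symbols.

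For $x\in X_v$, let $\hat g_x^s(a)$ be $u_x^{i_s}(a)$ plus the $(x,a)$ entry of the $s$th chosen vector, truncated to $[0,w_x]$. Let $p_x(\alpha)$ be the distribution on $A_x$ after $t-1$ multiplicative updates with these losses, weight $w_x$ and rate $\eta$. It depends only on $\alpha_{v(x)}$. Elements of radius zero have only one value.

Assign each frozen pair to $v(x)$ and each pair of $E$ to $v(y)$, with names as in Step 1. By (c), the function $H_i(\alpha)=G_i(p(\alpha))-\mathrm{const}_i$ has the form required by Lemma~\ref{lem:forest}. Here $\omega_v$ is the number of pairs assigned to $v$, and $\Omega\leq4M$. For every labeling $\alpha'$ produced by that lemma, round $p(\alpha')$ by Lemma~\ref{lem:round} with $Y_i=G_i$, and output the resulting grid point.

\begin{theorem}\label{thm:kt}
The routine mmKT-Cover outputs a cover of size $N^{\poly(1/\eta)}$ in time $N^{\poly(1/\eta)}(n+M)^{O(1)}$.
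\end{theorem}
\begin{proof}
Step 1 tries $O(hM/\eta)$ offsets and keeps one choice. Step 2 has at most $q^{8L/\eta^2}=N^{\poly(1/\eta)}$ branches. Step 4 has at most $N^T$ words, and both $h$ and $\log Q$ are polynomial in $1/\eta$. This gives the size and the time. We now fix $z\in\cA$ and bound the errors.

\emph{Freezing.} Pairs of type (a) cause no error. A pair of type (b) has $1\leq r(y)\leq\eta2^{j(x)-1}<\eta r(x)$, and its term changes only if $|y-z(x)|\leq r(y)$. For a given $x$, this leaves at most $2\eta r(x)+1\leq3\eta r(x)$ choices of $y$.

Now consider a close pair of neither type, and choose the offsets uniformly at random. The probability that $y\notin v(x)$ is at most $|x-y|/2^{j(x)+\kappa}\leq2\eta$. The probability that some level in $[j(y),j(x))$ is congruent to $o'$ is at most $\kappa/h=\eta$. If neither event occurs, the pair is not frozen. The best offsets thus give at most $3\eta\cdot4M$ pairs of type (c). As $z$ was arbitrary,
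\begin{align}\label{eq:freeze}
|G_i-F_i|\leq15\eta M\quad\text{on }\cA,\text{ for all }i.
\end{align}

\emph{A good word and labeling.} Take the branch of Step 2 that agrees with $z$, and let $\mathbf z_x$ be the point mass at $z(x)$. Given $p$, put $m_y=(p_y+\mathbf z_y)/2$ and
\[
g_x(a)=u_x^i(a)+\sum_{y:\{x,y\}\in E}\ \sum_{a'}c^i_{xy}(a,a')\,m_y(a').
\]
Then $0\leq g_x\leq w_x$. A bilinear form $c$ satisfies
\[
c(p_x,p_y)-c(\mathbf z_x,\mathbf z_y)=c(p_x-\mathbf z_x,m_y)+c(m_x,p_y-\mathbf z_y),
\]
and therefore
\begin{align}\label{eq:midpoint}
G_i(p)-G_i(z)=\sum_x\langle p_x-\mathbf z_x,g_x\rangle .
\end{align}

On $X_v$, the vector $g-u^i$ equals $B_v^im$. Suppose $v$ has level $j$. By (b), the $E$-neighbors of $X_v$ have level at most $j+\kappa$, so they lie within distance $2\cdot2^{j+\kappa}$ of $v$. Hence $B_v^i$ has at most $q|X_v|$ rows and at most $5q2^j/\eta$ columns. Its net approximates $B_v^im$ with $\ell_1$ error at most
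\[
2\beta\cdot q|X_v|\cdot5q2^j/\eta=\eta|X_v|2^{j-1}\leq\eta\sum_{x\in X_v}r(x).
\]
Truncation does not increase the error. The entries of $p_x-\mathbf z_x$ lie in $[-1,1]$, so replacing $g$ by the resulting estimate $\hat g$ changes the right side of~\eqref{eq:midpoint} by at most $\eta M$.

Run $T$ rounds of updates. In round $s$, let $i_s$ maximize $G_i(p^s)-G_i(z)$, and in each cell choose the net vector just described. By Lemma~\ref{lem:mw}, some $t\leq T$ satisfies
\[
\max_i\big(G_i(p^t)-G_i(z)\big)\leq3\eta\cdot8M+\eta M=25\eta M .
\]
The choices made before round $t$ form a word of Step 4 and a labeling $\alpha$ with $p(\alpha)=p^t$.

\emph{Search and rounding.} For this word, Lemma~\ref{lem:forest} produces an $\alpha'$ with $G_i(p(\alpha'))\leq G_i(z)+29\eta M$ for all $i$. Changing the value of $x$ changes $G_i$ by at most $w_x$, and heavy elements are constant. The squared lengths in Lemma~\ref{lem:round} thus sum to at most $8\eta^2M^2/L$, and rounding adds at most $3\eta M$. Two applications of~\eqref{eq:freeze} now give~\eqref{eq:cover}, as $29+3+2\cdot15=62$.
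\end{proof}

\textbf{Case II: $d=d_S$.} By~\eqref{eq:sort},
\[
F_i(z)=\sum_x|z(x)-\sigma_i(x)|+\sum_{k\in\bZ}|\varphi_k(z)|.
\]
For a random grid point $\xi$ with marginals $p=(p_x)$, the quantity
\[
\hat F_i(p)=\sum_x\bE|\xi(x)-\sigma_i(x)|+\sum_k|\bE\varphi_k(\xi)|
\]
depends only on $p$. Independent rounding can make $\bE|\varphi_k|$ much larger than $|\bE\varphi_k|$, so we round elements jointly in small groups. The routine \textbf{mmSP-Cover} has three steps.

\textbf{Step 1 (Windows and groups):} Put $\theta=\eta^4/L$ and call $x$ heavy if $r(x)>\theta M$. Enumerate the values of the at most $1/\theta$ heavy elements, and in each branch reduce their sets $A_x$ to the chosen value. If $\theta M<1$, this lists the whole grid, and we output it.

Otherwise, split $\bZ$ into \emph{windows} of $\ell=\lceil\theta M/\eta\rceil\leq2\theta M/\eta$ consecutive integers. A non-heavy element is \emph{cut} if $[x-r(x),x+r(x)]$ meets more than one window. Choose the offset of the windows that minimizes the total radius of the cut elements, and reduce their sets $A_x$ to $\{x\}$.

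Call the remaining non-heavy elements of positive radius \emph{free}. Put $\Gamma=\ell/\eta$. Greedily partition the free elements of each window into \emph{groups} of total radius at most $2\Gamma$, all but at most one of which have total radius at least $\Gamma$. This is possible because every free radius is at most $\Gamma$.

\textbf{Step 2 (Search):} Given $p$ and $i$, put $s_k=\sgn\bE\varphi_k(\xi)$ and
\begin{align*}
g_x^i(a)={}&|a-\sigma_i(x)|-|x-\sigma_i(x)|\\
&+\sum_ks_k\big(\one\{a\leq k\}-\one\{x\leq k\}\big).
\end{align*}
Then $|g_x^i|\leq2r(x)$ on $A_x$. Enumerate the words $(i_1,\ldots,i_{t-1})$ over $[N]$ with $t\leq\lceil\eta^{-2}\log_2q\rceil$. For each word, compute $p^t$ by multiplicative updates with weights $2r(x)$ and rate $\eta$, using the losses $g^{i_1},g^{i_2},\ldots$ at the current marginals.

\textbf{Step 3 (Rounding):} For each $p$ from Step 2 and each group $X$, form the following flow. Every $x\in X$ has unit supply and sends $p_x(a)$ to each position $a\in A_x$. Every position $k$ of the window passes all it receives on to $k+1$, and the sink lies just beyond the window. The arc $(k,k+1)$ carries the expected number of $x\in X$ with $\xi(x)\leq k$.

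The flows that lie on each arc between the floor and the ceiling of this flow form an integral polytope. Hence our flow can be written, in polynomial time, as a convex combination of polynomially many such integral flows~\cite{gls}. This defines a joint distribution of $(\xi(x))_{x\in X}$ with marginals $p_x$, under which each count $|\{x\in X:\xi(x)\leq k\}|$ is the floor or the ceiling of its mean.

Make different groups independent. Apply Lemma~\ref{lem:round} to $Y_i=F_i(\xi)$, with one variable per group, and output the resulting grid point.

\begin{theorem}\label{thm:sp}
The routine mmSP-Cover outputs a cover of size $N^{\poly(1/\eta)}$ in time $N^{\poly(1/\eta)}(n+M)^{O(1)}$.
\end{theorem}
\begin{proof}
There are at most $q^{L/\eta^4}$ branches and $N^{\poly(1/\eta)}$ words. Each $\varphi_k(\xi)$ is a sum of independent integer variables bounded by $n$, so the conditional expectations in Step 3 can be computed by convolution. This gives the size and the time.

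Fix $z\in\cA$, assume $\theta M\geq1$, and take the branch that agrees with $z$. Under a uniform offset, a non-heavy $x$ is cut with probability at most $2r(x)/\ell\leq2\eta$. For the best offset, the cut elements thus have total radius at most $2\eta M$. Resetting $z(x)$ to $x$ on them gives a point $\tilde z$ of the reduced grid with $F_i(\tilde z)\leq F_i(z)+4\eta M$.

The function $\xi\mapsto\|\xi-\sigma_i\|_1+\sum_ks_k\varphi_k(\xi)$ is at most $F_i$ everywhere and has mean $\hat F_i(p)$. Up to an additive constant, it equals $\sum_xg_x^i(\xi(x))$. Hence
\[
\hat F_i(p)-F_i(\tilde z)\leq\sum_x\big(\langle p_x,g^i_x\rangle-g^i_x(\tilde z(x))\big).
\]
Apply Lemma~\ref{lem:mw} to the run that always chooses an index maximizing the left side. It shows that some $p$ from Step 2 has $\hat F_i(p)\leq F_i(\tilde z)+6\eta M$ for all $i$.

Let $\xi$ be the random point of Step 3 for this $p$. The only groups that affect $\varphi_k(\xi)$ are those in the window containing $k$. If there is at most one, then $\varphi_k(\xi)$ is confined to two consecutive integers, and $\bE|\varphi_k|=|\bE\varphi_k|$. If there are $m\geq2$ groups, of total radius $\mu$, then $|\varphi_k-\bE\varphi_k|\leq m\leq2\mu/\Gamma$. Summing over all positions,
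\[
\bE F_i(\xi)\leq\hat F_i(p)+2\ell M/\Gamma=\hat F_i(p)+2\eta M .
\]

Changing the outcome of a group of total radius $\mu\leq2\Gamma$ changes $F_i$ by at most $4\mu$. The squared lengths in Lemma~\ref{lem:round} therefore sum to at most $32\Gamma M\leq64\eta^2M^2/L$, and rounding adds at most $8\eta M$. The total error is at most $(4+6+2+8)\eta M\leq62\eta M$.
\end{proof}

\begin{remark}
The proof of Corollary~\ref{cor:ptas} applies to every efficiently computable nondecreasing $\Psi$ with $\Psi(cu)\leq c\Psi(u)$ for $c\geq1$. One list therefore serves all choices of classes and weights, all monotone norms of the distance vector, and objectives that discard a prescribed number of outliers. Searching over $k$-tuples from the list gives a PTAS for $k$-center and $k$-median clustering of rankings for every fixed $k$.
\end{remark}

\subsection{Partial rankings}
Now let the inputs be partial rankings. Run mm-List with $d_K$ in place of $d_\tau$, or with $d_{prS}$ in place of $d_S$.

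\begin{theorem}
Theorem~\ref{thm:main} and Corollary~\ref{cor:ptas} hold for partial input rankings and $\star\in\{K,prS\}$.
\end{theorem}
\begin{proof}
Apart from the triangle inequality, the proofs above use the inputs in three ways.

First, $\sort(\sigma_{i_0})$ must be a nearest permutation to $\sigma_{i_0}$. For $d_{prS}$, this was shown before~\eqref{eq:sort}. For $d_K$, every permutation pays $1/2$ for each tied pair, and $\sort(\sigma_{i_0})$ pays nothing else.

Second, we need $\sum_xb_i(x)\leq2d(e,\sigma_i)$ and integer radii. The inequality is immediate from the definitions. The radii are integers because $2b_i(x)\in\bZ$ and $1/\gamma$ is even.

Third, the Kendall arguments need each pair to have a cost in $[0,1]$ determined by its order in the aggregate, and they need only harmful pairs to raise the cost. Both hold for $d_K$, since a pair tied in $\sigma_i$ costs $1/2$ in either order. The footrule arguments treat $\sigma_i$ as an arbitrary rational vector.
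\end{proof}

The guarantee is relative to the best permutation. We make no claim for the variant in which the aggregate may itself contain ties.

\section{Lower Bounds}
The exponent in Theorem~\ref{thm:main} is large and has not been optimized, and we report no experiments. The next result shows that an exponent of order at least $1/\eps$ cannot be avoided. It relies on a theorem of Cygan et al.~\cite[Theorem 1.1]{cygan}: for any computable $f$, binary Closest String on inputs of size $s$ has no $(1+\eps)$-approximation in time $f(\eps)s^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, and none in time $f(\eps)s^{o(1/\eps)}$ unless the Exponential Time Hypothesis (ETH) fails.

\begin{theorem}
Let $d\in\{d_\tau,d_S\}$.
\begin{itemize}
\item[(i)] Even with unit weights and singleton classes, \textbf{MinMax} has no $(1+\eps)$-approximation in time $f(\eps)(nN)^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, and none in time $f(\eps)(nN)^{o(1/\eps)}$ unless ETH fails.
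\item[(ii)] For $\eps=1/(2k)$ with $k$ a positive integer, there are instances with arbitrarily large $N$ in which every $\eps$-Pareto set has at least $(\eps N)^{1/(2\eps)}$ members.
\end{itemize}
\end{theorem}
\begin{proof}
We use local permutations, as in~\cite{bachmaier}. Encode a binary string by the permutation that swaps $2j-1$ and $2j$ exactly when bit $j$ is $1$. Between encodings, $d_\tau$ is the Hamming distance and $d_S$ is twice the Hamming distance.

(i) Decode any permutation $\pi$ to the string with bits $\one\{\pi(2j-1)>\pi(2j)\}$. If this string differs from an input string in bit $j$, then the elements $2j-1$ and $2j$ contribute at least $1$ to $d_\tau$ and at least $2$ to $d_S$. Replacing $\pi$ by the encoding of its string therefore increases no distance to an input. So the encoding is an approximation-preserving reduction from Closest String.

(ii) Let $m$ be a power of $2$, and let $u_0,\ldots,u_{m-1}$ be the Hadamard codewords of length $m$, whose pairwise distances are $m/2$. For $j\in[k]$ and $a\in[m-1]$, let $v_{j,a}$ consist of $k$ blocks, with $u_a$ in block $j$ and $u_0$ in the others. The inputs encode these strings and their complements, so $N=2k(m-1)$.

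Consider the $(m-1)^k$ targets $u_{a_1}\cdots u_{a_k}$ with all $a_j\in[m-1]$. Take two that differ in block $j$, where the first has $u_a$. In Hamming units, the first is at distance $(k-1)m/2$ from $v_{j,a}$, and the second is at distance $km/2$ from the complement of $v_{j,a}$. If one member of an $\eps$-Pareto set served both, the triangle inequality would give
\[
km\leq(1+\eps)\big(km-\tfrac m2\big)=(1-\eps^2)\,km,
\]
which is false. The set thus has at least $(m-1)^k=(\eps N)^{1/(2\eps)}$ members.
\end{proof}

\end{document}
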